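# Equilibrium Programming: The Prediction Proximal Method beyond Skew-Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** — The explicit prediction (extraproximal) method with step $\alpha$ is studied for convex equilibrium problems with a Lipschitz-type constant $|\Phi|$. A scale of conditions with a parameter $t\in[0,1]$ is introduced that leads from skew-symmetry to monotonicity of the gradient on the diagonal. Suppose that the condition holds at every equilibrium with some $t>0$ and that there are no functional constraints. Then the method converges for $\alpha|\Phi|<\sqrt{t(2-t)}$, and this bound cannot be increased. With a smaller step, convergence extends to Lipschitz functional constraints that admit multipliers. Monotonicity alone does not suffice: in a certain strictly monotone two-person game, the method fails for every constant step from every symmetric nonequilibrium starting point. For $\mu$-strongly monotone problems without functional constraints, the worst-case number of iterations needed to halve the error, with the best choice of steps, is of order $(|\Phi|/\mu)^{4/3}$ as $|\Phi|/\mu\to\infty$.

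## 1. FORMULATION OF THE PROBLEM

We consider the problem of finding a point $v^*$ such that

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid g(w)\le 0,\ w\in\Omega\}.\tag{1.1}$$

Throughout, $\Omega$ is a closed convex subset of a finite-dimensional Euclidean space, $\Phi$ is continuous on $\Omega\times\Omega$ and convex in $w$, the components of $g$ are convex, and the solution set $\Omega^*$ is nonempty. We also assume that, for some constants $|\Phi|$ and $|g|$,

$$\begin{aligned}|\Phi(v,w)-\Phi(v,w')-\Phi(v',w)+\Phi(v',w')|&\le|\Phi|\,|v-v'|\,|w-w'|,\\ |g(w)-g(w')|&\le|g|\,|w-w'|\end{aligned}\tag{1.2}$$

on $\Omega$. When $\Phi$ is differentiable in $w$, we write $F(v)=\nabla_w\Phi(v,v)$. A game with loss functions $f_i$ takes the form (1.1) with the normalized function $\Phi(v,w)=\sum_i f_i(w_i,v_{-i})$. In this case, $|\Phi|$ measures only the interaction between the players.

Antipin [1] proposed to solve (1.1) by the process

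$$\begin{aligned}\bar p^n&=\pi_+(p^n+\alpha g(v^n)),\\ \bar u^n&=\operatorname{argmin}\{\tfrac12|w-v^n|^2+\alpha\Phi(v^n,w)+\alpha\langle\bar p^n,g(w)\rangle\mid w\in\Omega\},\\ v^{n+1}&=\operatorname{argmin}\{\tfrac12|w-v^n|^2+\alpha\Phi(\bar u^n,w)+\alpha\langle\bar p^n,g(w)\rangle\mid w\in\Omega\},\\ p^{n+1}&=\pi_+(p^n+\alpha g(\bar u^n)),\end{aligned}\tag{1.3}$$

where $\pi_+$ is the projection onto the nonnegative orthant (see also [2]). For problems with Lagrange multipliers, he proved convergence when $2\alpha^2(|\Phi|^2+|g|^2)<1$ and the skew-symmetry inequality

$$\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0\tag{1.4}$$

holds for $w\in\Omega$ and $v\in\Omega^*$. In the absence of functional constraints, (1.4) implies

$$\Phi(w,v^*)\le\Phi(w,w)\qquad\forall w\in\Omega,\tag{1.5}$$

and, in the differentiable case, (1.5) implies

$$\langle F(w),w-v^*\rangle\ge0\qquad\forall w\in\Omega.\tag{1.6}$$

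The later convergence theory for pseudomonotone functions [3, 4] still rests on (1.5). So does the condition used recently for games in [5], which is discussed in Section 2. The customary assumption on a game, however, is monotonicity of $F$ (see [6]), and it yields only (1.6). This assumption suffices for the implicit proximal method [7] and, if $F$ is Lipschitz, for the extragradient method [8]. In [1], inequalities (1.5) and (1.6) are described as equivalent. In fact, the second is strictly weaker (see Example 3; many related conditions are compared in [9]).

This raises the following question. *Does method (1.3) distinguish between the two inequalities, and how much of skew-symmetry does it need?* Theorems 1 and 2 give the exact step bound along a scale of conditions joining (1.5) to (1.6). The bound vanishes at the monotone end of the scale. Theorems 3–5 describe the behavior of the method at that end.

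## 2. $t$-SKEW-SYMMETRIC FUNCTIONS

For $v,w\in\Omega$ and $0<t\le1$, put

$$\Psi_t(v,w)=\frac{\Phi(v,v+t(w-v))-\Phi(v,v)}{t},\qquad \Psi_0(v,w)=\lim_{t\downarrow0}\Psi_t(v,w).$$

By convexity, $\Psi_t$ is nondecreasing in $t$, so the limit exists in $[-\infty,\infty)$. In the differentiable case, $\Psi_0(v,w)=\langle F(v),w-v\rangle$. Thus, (1.5) and (1.6) are the cases $t=1$ and $t=0$ of the inequality

$$\Psi_t(w,v^*)\le0\qquad\forall w\in\Omega.\tag{2.1}$$

In a game, (2.1) says that the players' gains from moving unilaterally a fraction $t$ of the way to the equilibrium have a nonnegative sum. The following version of this inequality can be checked without knowing $v^*$ and is suited to functional constraints.

**Definition 1.** *Let $0\le t\le1$. The function $\Phi$ is called $t$-skew-symmetric with respect to a point $v\in\Omega$ if*

$$\Psi_t(w,v)+\Psi_0(v,w)\le0\qquad\forall w\in\Omega.\tag{2.2}$$

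*It is called $t$-skew-symmetric if this holds for every $v\in\Omega$.*

Without functional constraints, $\Psi_0(v^*,w)\ge0$, so (2.2) with $v=v^*$ implies (2.1). For differentiable games, the case $t=1$ of (2.2) is the condition on which the convergence of the method $\mathrm{BR}^2$ in [5] is based. It is verified there for several classes of games, including Cournot games. Our main concern is the case $t<1$.

**Property 1.** *Inequality (1.4) implies (2.2) with $t=1$, and (2.2) becomes weaker as $t$ decreases. A differentiable function is $0$-skew-symmetric if and only if $F$ is monotone.*

Indeed, (1.4) reads $\Psi_1(w,v)+\Psi_1(v,w)\le0$, and $\Psi_t$ is nondecreasing in $t$.

**Property 2.** *Adding a continuous convex function of $w$ to $\Phi$ preserves both (2.2) and the constant $|\Phi|$.*

This holds because the left-hand side of (2.2) is additive in $\Phi$, and a function of $w$ alone satisfies (1.4).

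**Property 3.** *If $F$ is strongly monotone with modulus $\mu>0$ and every gradient $\nabla_w\Phi(v,\cdot)$ is Lipschitz with constant $\nu>0$, then $\Phi$ is $t$-skew-symmetric with $t=\min\{1,2\mu/\nu\}$.*

In this case, the left-hand side of (2.2) is at most $(t\nu/2-\mu)|w-v|^2$.

## 3. EXAMPLES

**1. Quadratic problems.** Let $\Phi(v,w)=\frac12\langle Nw,w\rangle+\langle Mv+b,w\rangle$, where $N$ is symmetric and positive semidefinite. With $h=w-v$, we have

$$\Psi_t(w,v)+\Psi_0(v,w)=-\langle(M+(1-t/2)N)h,h\rangle.\tag{3.1}$$

Skew-symmetry requires the quadratic form of $M$ to be nonnegative. Condition (2.2) requires this only of $M+(1-t/2)N$.

**2. The Cournot oligopoly.** Let $f_i(x)=x_i(\sum_jx_j-a)+c_i(x_i)$, with continuous convex costs $c_i$. By Property 2, the costs may be omitted. Then $N=2I$ and $\langle(M+N/2)h,h\rangle=(\sum_ih_i)^2$. Hence, the normalized function is $1$-skew-symmetric, although (1.4) fails. Theorem 1 therefore justifies (1.3) for this game with joint constraints that admit multipliers. In [1], this case was supported by a heuristic argument.

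**3. A network game.** Let $f_i(x)=\frac12x_i^2-x_i\sum_{j}\Gamma_{ij}x_j+c_i(x_i)$, where $\Gamma_{ii}=0$ and the $c_i$ are as above (cf. [10]). Let $\lambda$ be the largest eigenvalue of $(\Gamma+\Gamma^\top)/2$, and suppose that $1/2<\lambda<1$. By (3.1), the normalized function is $t$-skew-symmetric with $t=2(1-\lambda)$.

If the $c_i$ are affine, then $F$ is strongly monotone, the equilibrium is unique, and (1.6) holds. If, in addition, the equilibrium is interior, then

$$\Phi(w,v^*)-\Phi(w,w)=\langle(\Gamma-I/2)h,h\rangle,\qquad h=w-v^*.$$

This is positive along an eigenvector corresponding to $\lambda$. Thus, (1.5) fails, and the theorems based on it do not apply.

## 4. CONVERGENCE OF THE PREDICTION METHOD

We call $(v^*,p^*)$ a *Lagrange pair* if

$$\begin{gathered}v^*\in\operatorname{Argmin}\{\Phi(v^*,w)+\langle p^*,g(w)\rangle\mid w\in\Omega\},\\ p^*\ge0,\qquad g(v^*)\le0,\qquad\langle p^*,g(v^*)\rangle=0.\end{gathered}\tag{4.1}$$

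Its first component solves (1.1). Under the Slater condition, every solution belongs to such a pair.

Fix $n$ and write $v,u,w,p,\bar p,p^+$ for $v^n,\bar u^n,v^{n+1},p^n,\bar p^n,p^{n+1}$. The optimality conditions for the two minimization problems in (1.3) state that, for all $x\in\Omega$,

$$\langle v-u,x-u\rangle\le\alpha[\Phi(v,x)-\Phi(v,u)+\langle\bar p,g(x)-g(u)\rangle],\tag{4.2}$$

$$\langle v-w,x-w\rangle\le\alpha[\Phi(u,x)-\Phi(u,w)+\langle\bar p,g(x)-g(w)\rangle].\tag{4.3}$$

For the two projections, we have, for all $q\ge0$,

$$\langle p+\alpha g(v)-\bar p,q-\bar p\rangle\le0,\qquad\langle p+\alpha g(u)-p^+,q-p^+\rangle\le0.\tag{4.4}$$

The proof below follows the scheme of [1]. The new step is to test (4.3) at an intermediate point of the segment $[u,v^*]$.

**Theorem 1.** *Suppose that (1.1) has a Lagrange pair, $0<t\le1$, and $\Phi$ is $t$-skew-symmetric with respect to every point of $\Omega^*$. Let $\alpha>0$ satisfy*

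$$\delta:=1-\alpha^2\left(\frac{|\Phi|^2}{t(2-t)}+|g|^2\right)>0.\tag{4.5}$$

*Then, for any $v^0\in\Omega$ and $p^0\ge0$, the sequence $(v^n,p^n)$ generated by (1.3) converges to a Lagrange pair. Moreover, for every Lagrange pair,*

$$|v^{n+1}-v^*|^2+|p^{n+1}-p^*|^2+\delta|\bar u^n-v^n|^2+|\bar p^n-p^n|^2\le|v^n-v^*|^2+|p^n-p^*|^2.\tag{4.6}$$

**Proof.** Take $x=w$ in (4.2) and $x=u+t(v^*-u)$ in (4.3), and add the results. By (1.2) and the convexity of $g$,

$$|w-u|^2+t\langle v-w,v^*-u\rangle\le\alpha|\Phi|\,|u-v|\,|w-u|+\alpha t\,[\Psi_t(u,v^*)+\langle\bar p,g(v^*)-g(u)\rangle].\tag{4.7}$$

Testing (4.1) at $v^*+\tau(u-v^*)$ and letting $\tau\downarrow0$ gives $\Psi_0(v^*,u)+\langle p^*,g(u)\rangle\ge0$. Hence, by (2.2), $\Psi_t(u,v^*)\le\langle p^*,g(u)\rangle$. Since $\langle\bar p,g(v^*)\rangle\le0$, the bracket in (4.7) is at most $\langle p^*-\bar p,g(u)\rangle$.

Multiply (4.7) by $2/t$ and use the relations

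$$2\langle v-w,v^*-u\rangle=|w-v^*|^2-|v-v^*|^2+|u-v|^2-|w-u|^2,$$

$$\frac{2\alpha|\Phi|}{t}|u-v|\,|w-u|\le\frac{2-t}{t}|w-u|^2+\frac{\alpha^2|\Phi|^2}{t(2-t)}|u-v|^2.$$

The terms with $|w-u|^2$ cancel, and we obtain

$$|w-v^*|^2+\left(1-\frac{\alpha^2|\Phi|^2}{t(2-t)}\right)|u-v|^2\le|v-v^*|^2+2\alpha\langle p^*-\bar p,g(u)\rangle.\tag{4.8}$$

Next, take $q=p^+$ in the first inequality of (4.4) and $q=p^*$ in the second. Twice their sum is

$$\begin{aligned}|p^+-p^*|^2+|p^+-\bar p|^2+|\bar p-p|^2\le{}&|p-p^*|^2-2\alpha\langle p^*-\bar p,g(u)\rangle\\&+2\alpha\langle g(u)-g(v),p^+-\bar p\rangle.\end{aligned}$$

The last term is at most $\alpha^2|g|^2|u-v|^2+|p^+-\bar p|^2$. Adding (4.8) gives (4.6).

By (4.6), the sequence is bounded, $\bar u^n-v^n\to0$, and $\bar p^n-p^n\to0$. Let $(v',p')$ be a limit point. Passing to the limit in (4.2) and in the first formula of (1.3) shows that it is a Lagrange pair. Inequality (4.6) for this pair implies that the whole sequence converges to it. $\square$

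Without functional constraints, the proof uses only (2.1), and (4.5) becomes

$$\alpha|\Phi|<\sqrt{t(2-t)}.\tag{4.9}$$

## 5. EXACTNESS OF THE STEP BOUND

From now on, there are no functional constraints. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\operatorname{Re}(x\bar y)$.

**Theorem 2.** *Let $0<t\le1$, and let $\alpha,L>0$ satisfy $\alpha L>\sqrt{t(2-t)}$. Then there is a problem (1.1) on a compact convex set $\Omega\subset\mathbb R^3$, with $|\Phi|\le L$ and a unique solution $v^*$, such that $\Phi$ is $t$-skew-symmetric with respect to $v^*$ and method (1.3) has a periodic trajectory that does not contain $v^*$.*

**Proof.** By rescaling $\Phi$, we may assume that $\alpha=1$. We first construct a planar cycle whose prediction points satisfy (2.1). A third coordinate will then enforce (2.1) at all other points.

*The planar cycle.* Fix $a$ with $\sqrt{t(2-t)}<a<L$, and put

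$$q=\sqrt{\frac{t}{2-t}},\qquad\sigma=\frac1{1+q},\qquad\eta=\frac{\sigma q}{2a},\qquad\tau=\frac12+\eta.$$

Then $q<a$, $t<aq$, $1-\sigma=\sigma q$, and $0<\eta<\sigma/2$. For a large integer $m$, let $\varphi=2\pi/m$ and

$$\zeta=e^{i\varphi},\quad u=e^{i\sigma\varphi},\quad s_1=ae^{i\tau\varphi},\quad M=1-u-s_1,\quad s_2=1-\zeta-Mu.\tag{5.1}$$

As $m\to\infty$, we have $M\to-a$, so we may assume that $|M|<L$. Furthermore,

$$s_2-s_1=u-\zeta-M(u-1)=i\sigma(a-q)\varphi+O(\varphi^2).$$

Consequently, $\arg s_2=(\frac12+\sigma-\eta)\varphi+O(\varphi^2)$ and, for large $m$,

$$\Delta:=\langle s_2-s_1,\zeta-u\rangle=\sigma^2q(a-q)\varphi^2+O(\varphi^3)>0.$$

Define a convex Lipschitz function $f$ and a function $\Phi_0$ by

$$f(y)=\max_{0\le k<m}\max\{\langle\zeta^ks_1,y\rangle,\ \langle\zeta^ks_2,y\rangle+\langle s_1-s_2,\zeta\rangle\},$$

$$\Phi_0(x,y)=\langle Mx,y\rangle+f(y).$$

For large $m$, the arguments of $s_1$ and $s_2$ lie in $(\varphi/2,(\sigma+\frac12)\varphi)$. They therefore differ by less than $\varphi/2$ from both $\arg u$ and $\arg\zeta$. Hence, on the rays through $u$ and $\zeta$, the maximum over $k$ is attained at $k=0$. The two expressions with $k=0$ are equal at $y=\zeta$, and the first exceeds the second by $\Delta$ at $y=u$. It follows that $s_1\in\partial f(u)$ and $s_2\in\partial f(\zeta)$.

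By (5.1),

$$u-1+M+s_1=0,\qquad\zeta-1+Mu+s_2=0.$$

These are the optimality conditions for the two steps of the method applied to $\Phi_0$ on $\mathbb C$ at the point $1$. Thus, the prediction is $u$ and the next iterate is $\zeta$. By invariance under multiplication by $\zeta$, the iterates are $\zeta^n$ and the predictions are $\zeta^nu$.

Let $h(x)=\Phi_0(x,(1-t)x)-\Phi_0(x,x)$. The two expressions for $f((1-t)u)$ give $h(u)=\max\{h_1,h_2\}$, where

$$h_1=-t\langle Mu+s_1,u\rangle=-t\,[1-\cos\sigma\varphi+a\cos((\tau-\sigma)\varphi)-a\cos\tau\varphi],$$

$$h_2=-t\langle1-\zeta,u\rangle-\Delta=\sigma^2\left[\frac t2(1-q^2)-q(a-q)\right]\varphi^2+O(\varphi^3).$$

Since $|\tau-\sigma|<1/2<\tau$, we have $h_1<0$. The bracket in $h_2$ equals $t-aq<0$. We can therefore fix $m$ so that all the preceding assertions hold and

$$h(0)=0,\qquad h(\zeta^ku)<0\quad\text{for all }k.\tag{5.2}$$

*The third coordinate.* Let $C$ be a Lipschitz constant of $h$ on the disc $|x|\le2$. For a large $H\ge2$, put

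$$\Omega=\{(x,r)\in\mathbb C\times\mathbb R\mid|x|\le2r/H,\ r\le H\},\qquad\chi(r)=\min\{1,2r/H\}.$$

For $v=(x,r)$, let $\rho(v)$ be the distance from $(x,\chi(r))$ to the finite set consisting of $(0,0)$ and the points $(\zeta^ku,1)$. The function $\rho$ is Lipschitz with constant $1$, and $h(x)\le C\rho(v)$ by (5.2). For $w=(y,z)$, define

$$\Phi(v,w)=\chi(r)\Phi_0(x,y)+\frac{2(C+1)}{tH}\rho(v)z.$$

This function is continuous and convex in $w$. The difference $\Phi(v,w)-\Phi(v',w)$ equals

$$\chi(r)\langle M(x-x'),y\rangle+(\chi(r)-\chi(r'))\Phi_0(x',y)+\frac{2(C+1)}{tH}(\rho(v)-\rho(v'))z.$$

Its Lipschitz constant in $w$ is at most $(|M|+O(1/H))|v-v'|$. Hence, (1.2) holds with $|\Phi|\le L$ for large $H$.

Since $\Phi(0,\cdot)=0$, the origin is a solution and $\Psi_0(0,\cdot)=0$. For every other point $v\in\Omega$, we have $\chi(r)>0$ and

$$t\Psi_t(v,0)=\chi(r)h(x)-\frac{2r}{H}(C+1)\rho(v)\le\chi(r)[h(x)-(C+1)\rho(v)]<0.$$

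Here, strictness follows from $h(x)\le C\rho(v)$ if $\rho(v)>0$, and from (5.2) if $\rho(v)=0$. Thus, $\Phi$ is $t$-skew-symmetric with respect to the origin, and there is no other solution.

Finally, let $v^n=(\zeta^n,H)$. The minimizer over $\mathbb R^3$ in the prediction step is $(\zeta^nu,r)$ with $0\le H-r=O(1/H)$. For large $H$, we have $r\ge H/2$. This point then belongs to $\Omega$, and $\chi=1$ and $\rho=0$ at it. The second step therefore gives $v^{n+1}=(\zeta^{n+1},H)$. $\square$

## 6. MONOTONE PROBLEMS

We turn to the case $t=0$ and allow the step to vary between iterations:

$$\begin{aligned}\bar u^n&=\operatorname{argmin}\{\tfrac12|w-v^n|^2+\alpha_n\Phi(v^n,w)\mid w\in\Omega\},\\ v^{n+1}&=\operatorname{argmin}\{\tfrac12|w-v^n|^2+\alpha_n\Phi(\bar u^n,w)\mid w\in\Omega\},\end{aligned}\tag{6.1}$$

where $v^0\in\Omega$ and $\alpha_n>0$. Assume that, for some $\mu\ge0$,

$$\Psi_0(w,v^*)\le-\mu|w-v^*|^2\qquad\forall w\in\Omega,\ v^*\in\Omega^*.\tag{6.2}$$

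For $\mu=0$, this follows from $0$-skew-symmetry. For $\mu>0$, it holds if $F$ is strongly monotone with modulus $\mu$.

**Theorem 3.** *Let (6.2) hold.*

*(a) If $\sum\alpha_n^2=\infty$ and $\sum\alpha_n^4<\infty$, then the sequence (6.1) converges to a solution.*

*(b) If $0<\mu\le|\Phi|$, $\kappa=|\Phi|/\mu$, and $\alpha_n|\Phi|=\frac12\kappa^{-1/3}$ for all $n$, then*

$$|v^n-v^*|^2\le\left(1+\tfrac12\kappa^{-4/3}\right)^{-n}|v^0-v^*|^2.$$

**Proof.** We keep the notation $v,u,w$ of Section 4 and suppose that $\varepsilon_n=\alpha_n|\Phi|\le1/2$. Adding (4.2) with $x=w$ and (4.3) with $x=u$ gives $|w-u|\le\varepsilon_n|u-v|$. Hence,

$$|u-v|\le2|w-v|,\qquad|w-u|\le2\varepsilon_n|w-v|.\tag{6.3}$$

Now take $x=w+\tau(v^*-w)$ in (4.3), where $0<\tau\le1$. By (1.2),

$$\langle v-w,v^*-w\rangle\le\alpha_n\Psi_\tau(w,v^*)+\varepsilon_n|w-u|\,|w-v^*|.$$

Letting $\tau\downarrow0$ and using (6.2) and (6.3), we obtain

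$$(1+2\alpha_n\mu)|w-v^*|^2+|w-v|^2\le|v-v^*|^2+4\varepsilon_n^2|w-v|\,|w-v^*|.$$

Therefore,

$$(1+2\alpha_n\mu-8\varepsilon_n^4)|v^{n+1}-v^*|^2+\tfrac12|v^{n+1}-v^n|^2\le|v^n-v^*|^2.\tag{6.4}$$

In case (b), the first coefficient equals $1+\frac12\kappa^{-4/3}$, as required.

In case (a), inequality (6.4) holds for large $n$ and gives $|v^{n+1}-v^*|^2\le(1+16\varepsilon_n^4)|v^n-v^*|^2$. Thus, $|v^n-v^*|$ has a finite limit for every $v^*\in\Omega^*$. Summing (6.4) and using (6.3), we find that $\sum|\bar u^n-v^n|^2<\infty$. Since $\sum\alpha_n^2=\infty$, there is a subsequence along which $|\bar u^n-v^n|/\alpha_n\to0$ and $v^n\to v'$. Dividing (4.2) by $\alpha_n$ and passing to the limit gives $v'\in\Omega^*$. The limit of $|v^n-v'|$ then exists and must be zero. $\square$

## 7. LOWER BOUNDS FOR TWO-PERSON GAMES

The extragradient method converges with a constant step for a monotone Lipschitz operator. In the strongly monotone case, its iteration count is linear in the condition number [8, 11]. We show that neither the decreasing steps nor the exponent $4/3$ can be removed from Theorem 3.

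Let two players choose $x$ and $y$ from a closed disc $X\subset\mathbb C$ centered at the origin. Put $s=(x+y)/2$ and $d=x-y$, and let the losses be

$$f_1(x,y)=\psi(s,d)+\langle A(y),x\rangle,\qquad f_2(x,y)=\psi(s,d)+\langle A(x),y\rangle.\tag{7.1}$$

Here, $\psi$ and $A$ are continuously differentiable, $\psi$ is even in $d$, and $\psi(s,0)=0$. We assume that $f_1(\cdot,y)$ is strongly convex with modulus $1$ and that $G(x,y)=\nabla_xf_1(x,y)$ is Lipschitz in $y$ with constant $L$. Then $G(z,z)=A(z)$, the normalized function satisfies (1.2) with $|\Phi|=L$, and

$$F(x,y)=\nabla_{x,y}\psi+(A(y),A(x)).$$

If $v^n=(z,z)$, both players solve the same problems in (6.1). Writing $\alpha=\alpha_n$, we have $\bar u^n=(u,u)$ and $v^{n+1}=(w,w)$, where

$$u=T(z),\qquad w=T(u),\qquad T(y)=\operatorname{argmin}\{\tfrac12|x-z|^2+\alpha f_1(x,y)\mid x\in X\}.$$

Put $\beta=\alpha/(1+\alpha)$. Strong convexity gives, for all $x,y,y'\in X$,

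$$|T(y)-x|\le\frac{|x-z+\alpha G(x,y)|}{1+\alpha},\qquad|T(y)-T(y')|\le\beta L|y-y'|.\tag{7.2}$$

In particular,

$$|w-z|\le(1+L)|A(z)|.\tag{7.3}$$

The common loss $\psi$ does not contribute to $F$ on the diagonal $x=y$, but it does affect the proximal steps. The next lemma shows that it can turn a slow rotation outward. Put $R=e^{i\pi/4}$.

**Lemma 1.** *Let $z\ne0$ and $A(z)=(\mu+i\theta)z$, where $0<\mu\le\theta$. Suppose that the disc $U$ of radius $3\theta|z|$ about $z$ lies in $X$ and that:*

*(i) $\psi(s,d)=\frac12\langle N(s)d,d\rangle$ for $x,y\in U$, where the real symmetric matrix $N(s)$ depends smoothly on $s$;*

*(ii) $N$ and $A$ are Lipschitz on $U$ with constants $C_0/|z|$ and $C_0\theta$, respectively;*

*(iii) $N(z)$ has the eigenvectors $\bar Rz$ and $Rz$ with eigenvalues $\nu$ and $\nu+\gamma$, respectively, where $1\le\nu<\nu+\gamma\le3$.*

*Then, for every $\alpha>0$,*

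$$|w|\ge\left(1+\frac\gamma9\beta^3\theta-2\beta\mu-C_1\beta^2\theta^2\right)|z|,\tag{7.4}$$

*where $C_1$ depends only on $C_0$ and $L$.*

**Proof.** Write $N=N(z)$. For $x,y\in U$, put $\delta=\max\{|x-z|,|y-z|\}$. Since $G=N(s)d+\frac12\nabla_s\psi+A(y)$, we have

$$|G(x,y)-A(z)-N(x-y)|\le3C_0\delta^2/|z|+C_0\theta\delta\le10C_0\theta\delta.\tag{7.5}$$

Define

$$\xi=\alpha(I+\alpha N)^{-1}A(z),\qquad B=\alpha N(I+\alpha N)^{-1},\qquad\tilde u=z-\xi,\qquad\tilde w=z-\xi-B\xi.$$

Then $|\xi|\le\sqrt2\beta\theta|z|$ and $\|B\|\le1$, so $\tilde u,\tilde w\in U$. These points satisfy

$$\tilde u-z+\alpha[A(z)+N(\tilde u-z)]=0,\qquad\tilde w-z+\alpha[A(z)+N(\tilde w-\tilde u)]=0.$$

By (7.2) and (7.5),

$$|u-\tilde u|\le10C_0\beta\theta|\xi|,\qquad|T(\tilde u)-\tilde w|\le20C_0\beta\theta|\xi|.$$

Together with $|w-T(\tilde u)|\le L|u-\tilde u|$, this gives

$$|w-\tilde w|\le C_1\beta^2\theta^2|z|.\tag{7.6}$$

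Next, $\tilde w=z-P(N)A(z)$, where $P(\lambda)=\alpha(1+2\alpha\lambda)/(1+\alpha\lambda)^2$. For $1\le\lambda\le3$,

$$0<P(\lambda)\le2\beta,\qquad-P'(\lambda)=\frac{2\alpha^3\lambda}{(1+\alpha\lambda)^3}\ge\frac29\beta^3.$$

Since $z=(Rz+\bar Rz)/\sqrt2$ and $iz=(Rz-\bar Rz)/\sqrt2$, it follows that

$$\langle\tilde w-z,z\rangle=-\mu\langle P(N)z,z\rangle+\frac\theta2[P(\nu)-P(\nu+\gamma)]|z|^2\ge\left(\frac\gamma9\beta^3\theta-2\beta\mu\right)|z|^2.$$

Combining this with (7.6) and $|w|\ge\langle w,z\rangle/|z|$ proves (7.4). $\square$

**Theorem 4.** *There are absolute constants $c,C,\mu_0>0$ with the following property. For every $0<\mu\le\mu_0$, there exist a two-person game with quartic polynomial losses and a starting point $v^0$ such that $F$ is strongly monotone with modulus $\mu$ and Lipschitz with constant $C$, the least constant $|\Phi|$ lies in $[1,C]$, and:*

*(a) for every sequence of positive steps in (6.1), the inequality $|v^n-v^*|\le\frac12|v^0-v^*|$ implies $n\ge c\mu^{-4/3}$;*

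*(b) if $\alpha_n\ge C\mu^{1/3}$ for all $n$, this inequality never holds.*

**Proof.** Let $X$ have radius $1/3$, put $\theta=\mu^{1/3}\le1/9$, and take

$$A(z)=(\mu+i\theta)z,\qquad\psi(s,d)=\tfrac12\left[(2+|s|^2)|d|^2+\langle Rs,d\rangle^2\right].$$

For an increment $(h,k)$ of $(x,y)$, write $\dot s=(h+k)/2$ and $\dot d=h-k$. The second derivative of $\psi$ in this direction is

$$(2+|s|^2)|\dot d|^2+|\dot s|^2|d|^2+4\langle s,\dot s\rangle\langle d,\dot d\rangle+\big(\langle R\dot s,d\rangle+\langle Rs,\dot d\rangle\big)^2+2\langle Rs,d\rangle\langle R\dot s,\dot d\rangle.$$

Since $|s|\le1/3$, this is at least

$$2|\dot d|^2+|\dot s|^2|d|^2-2|\dot s||d||\dot d|\ge|\dot d|^2.$$

In particular, $f_1(\cdot,y)$ is strongly convex with modulus $1$. Moreover,

$$\langle A(k),h\rangle+\langle A(h),k\rangle=\mu(|h|^2+|k|^2)-\mu|\dot d|^2.$$

Thus, $F$ is strongly monotone with modulus $\mu$, and $v^*=0$ is the unique equilibrium. The second derivatives of the losses are bounded by an absolute constant. At the origin, the derivative of $G$ in $y$ is multiplication by $-2+\mu+i\theta$, so $|\Phi|\ge1$.

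For $1/8\le|z|\le1/4$, Lemma 1 applies with

$$N(s)h=(2+|s|^2)h+\langle Rs,h\rangle Rs,\qquad\gamma=|z|^2\ge1/64,$$

and with absolute constants $C_0$ and $L$. Since $\mu=\theta^3$, it gives

$$|w|\ge[1+\theta^4S(\beta/\theta)]\,|z|,\qquad S(b)=b^3/576-C_1b^2-2b.\tag{7.7}$$

There are absolute constants $C_2,K>0$ such that $S\ge-C_2$ on $[0,\infty)$ and $S\ge0$ on $[K,\infty)$.

Let $v^n=(z^n,z^n)$, where $|z^0|=1/4$. Suppose that $n$ is the first index with $|z^n|\le1/8$, and let $j<n$ be the last index with $|z^j|\ge1/4$. If $\mu_0$ is small, (7.3) gives $|z^{j+1}|\ge1/5$. Inequality (7.7) applies at $z^{j+1},\dots,z^{n-1}$. Hence,

$$\tfrac58\ge(1-C_2\theta^4)^n\ge1-nC_2\theta^4,$$

which proves (a).

If $\alpha_n\ge2K\theta$ and $2K\theta\le1$, then $\beta\ge K\theta$ at every iteration. In this case, (7.7) would give $|z^n|\ge|z^{j+1}|\ge1/5$. This contradiction proves (b). $\square$

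Part (a) holds for every sequence of steps, so it also covers adaptive step rules. Thus, both the order of the step and the order of the iteration count in Theorem 3(b) are exact. By making the rotation slow down near the equilibrium, we obtain a single game in which all constant steps fail.

**Theorem 5.** *There is a game (7.1) on the unit disc whose losses have Lipschitz gradients and are strongly convex in the player's own variable, whose operator $F$ is strictly monotone, and whose unique equilibrium $v^*=0$ has the following property. If $v^0=(z^0,z^0)\ne0$ and $\inf_n\alpha_n>0$, then the sequence (6.1) satisfies $\inf_n|v^n-v^*|>0$.*

**Proof.** Put $\theta(r)=1/(10-\ln r)$ for $0<r\le1$ and $\theta(0)=0$. This function is increasing, $\theta\le1/10$, and $r\theta'=\theta^2$. Let

$$A(z)=(6\theta^2+i\theta)z,\qquad\theta=\theta(|z|).$$

With $e=z/|z|$, we have

$$A'(z)h=(6\theta^2+i\theta)h+(12\theta^3+i\theta^2)\langle e,h\rangle e.$$

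Hence, $A$ is continuously differentiable, with $A'(0)=0$, and

$$\|A'(z)\|\le2\theta,\qquad\langle A'(z)h,h\rangle\ge5\theta^2|h|^2.\tag{7.8}$$

Choose a smooth even function $\chi:\mathbb C\to\mathbb R$ with compact support such that $\chi(z)=\frac12\langle R,z\rangle^2$ for $|z|\le8$. Define

$$Q(\ell,d)=|\ell|^2\chi(d/\ell),\qquad Q(0,d)=0,\qquad\ell(s)=\theta(|s|)s,$$

$$\psi(s,d)=|d|^2+\gamma Q(\ell(s),d),$$

where $0<\gamma\le1$ is to be chosen.

The function $Q$ is homogeneous of degree two and smooth outside the origin. It vanishes when $|d|$ exceeds a fixed multiple of $|\ell|$. Therefore, its second derivatives are bounded and $|\nabla Q|=O(|\ell|)$. We also have $\|\ell'(s)\|\le2\theta(|s|)$ and $\|\ell''(s)\|=O(\theta(|s|)/|s|)$. By the chain rule, $\psi$ is smooth outside the origin and has a Lipschitz gradient. Moreover, we can fix $\gamma$ so small that the second derivative of $\gamma Q(\ell(s),d)$ in the direction $(\dot s,\dot d)$ is bounded in absolute value by

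$$\tfrac12\left(\theta(|s|)^2|\dot s|^2+|\dot d|^2\right).\tag{7.9}$$

It follows from (7.8) and (7.9) that $f_1(\cdot,y)$ is strongly convex with modulus $1$ and that one may take $L=3$.

Let us verify strict monotonicity. At a point $(x,y)\ne0$, put $\Theta=\max\{\theta(|x|),\theta(|y|)\}$. Then $\Theta>0$ and $\Theta\ge\theta(|s|)$. For $h=\dot s+\dot d/2$ and $k=\dot s-\dot d/2$, inequality (7.8) gives

$$\langle A'(y)k,h\rangle+\langle A'(x)h,k\rangle\ge5\Theta^2|\dot s|^2-4\Theta|\dot s||\dot d|-\Theta|\dot d|^2.$$

Adding the second derivative of $\psi$ and using (7.9), we find that the quadratic form of $F'(x,y)$ is at least

$$\big(|\dot d|-2\Theta|\dot s|\big)^2+\tfrac12\Theta^2|\dot s|^2.$$

This is positive for $(h,k)\ne0$. Integration along segments shows that $F$ is strictly monotone. Since $F(0)=0$, the origin is the unique equilibrium.

Now let $z\ne0$ be small and put $\theta=\theta(|z|)$. If $x$ and $y$ lie within $3\theta|z|$ of $z$, then $|d|\le6\theta|z|$, while $|\ell(s)|=(1+O(\theta))\theta|z|$. Hence, $|d|<8|\ell(s)|$, and

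$$\psi(s,d)=|d|^2+\frac{\gamma\langle Rs,d\rangle^2}{2|s|^2}.$$

Lemma 1 applies with $\mu=6\theta^2$, $\nu=2$, and a constant $C_0$ independent of $z$. It yields

$$|w|\ge\left[1+\beta\theta\left(\frac\gamma9\beta^2-(12+C_1)\theta\right)\right]|z|.$$

The values of $\beta$ are bounded away from zero, whereas $\theta(|z|)\to0$ as $z\to0$. Therefore, there is an $r>0$ such that $|z^{n+1}|\ge|z^n|$ whenever $0<|z^n|\le r$. On the whole disc, $|A(z)|\le|z|/7$, so (7.3) gives $|z^{n+1}|\ge\frac37|z^n|$. By induction, $|z^n|\ge\min\{|z^0|,3r/7\}$ for all $n$. $\square$

The exactness established in Theorem 2 concerns the hypothesis of Theorem 1, that is, inequality (2.2) at the equilibria. For functions satisfying (2.2) at all pairs of points, Property 3 and Theorem 4(b) show that the admissible bound on $\alpha|\Phi|$ still tends to zero with $t$, but its exact value is not determined here. We also leave open the case of equality in (4.9) and the best coefficient of $|g|^2$ in (4.5).

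## REFERENCES

1. Antipin, A.S., Equilibrium Programming: Proximal Methods, *Comput. Math. Math. Phys.*, 1997, vol. 37, no. 11, pp. 1285–1296.

2. Flåm, S.D. and Antipin, A.S., Equilibrium Programming Using Proximal-like Algorithms, *Math. Program.*, 1997, vol. 78, pp. 29–41.

3. Quoc, T.D., Muu, L.D., and Nguyen, V.H., Extragradient Algorithms Extended to Equilibrium Problems, *Optimization*, 2008, vol. 57, no. 6, pp. 749–776.

4. Muu, L.D. and Le, X.T., On Fixed Point Approach to Equilibrium Problem, arXiv:2104.13283, 2021.

5. Correcting Best Responses: Decision-Dependent Proximal Point Methods for Monotone Games, arXiv:2612.21003, 2026.

6. Rosen, J.B., Existence and Uniqueness of Equilibrium Points for Concave $N$-Person Games, *Econometrica*, 1965, vol. 33, no. 3, pp. 520–534.

7. Rockafellar, R.T., Monotone Operators and the Proximal Point Algorithm, *SIAM J. Control Optim.*, 1976, vol. 14, no. 5, pp. 877–898.

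8. Korpelevich, G.M., The Extragradient Method for Finding Saddle Points and Other Problems, *Ekonom. Mat. Metody*, 1976, vol. 12, no. 4, pp. 747–756.

9. Bigi, G. and Passacantando, M., Twelve Monotonicity Conditions Arising from Algorithms for Equilibrium Problems, *Optim. Methods Softw.*, 2015, vol. 30, no. 2, pp. 323–337.

10. Ballester, C., Calvó-Armengol, A., and Zenou, Y., Who's Who in Networks. Wanted: The Key Player, *Econometrica*, 2006, vol. 74, no. 5, pp. 1403–1417.

11. Tseng, P., On Linear Convergence of Iterative Methods for the Variational Inequality Problem, *J. Comput. Appl. Math.*, 1995, vol. 60, pp. 237–252.
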